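# Efficient finite-sample control of the number of significant effects in multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple testing rule controls the number of significant effects (NSE) if, with probability at least $1-\alpha$, it rejects no more hypotheses than there are false nulls with p-value below a threshold $\gamma$. The plug-in rules proposed for this purpose are justified only asymptotically, and they generally miss a fixed fraction of the effects that could be certified. We construct one explicit rule that controls the NSE for every number $m$ of tests. We prove that it is asymptotically optimal among all valid rules, constants included, in two regimes. When the alternative vanishes on an unknown open set, its shortfall is of order $m^{1/2}$ and has the best possible limit law. This holds along all $m$ under a mild regularity condition, and otherwise outside a set of logarithmic density zero. When the p-value density has a power-type minimum at one, its median shortfall is optimal to second order. We also show that ordinary closed testing and the usual confidence envelopes miss the first optimum by an arbitrarily large factor.

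*Key words:* Asymptotic efficiency; Closed testing; Confidence bound; Proportion of true nulls; Sequential goodness-of-fit

## 1 Introduction

Suppose that $m$ null hypotheses are tested, and let $S$ be the unobserved number of false nulls whose p-value is at most $\gamma$. De Uña-Álvarez (2023) proposed to reject the $N$ hypotheses with the smallest p-values, where $N$ satisfies $P(N\le S)\ge1-\alpha$. This is called NSE control. It means that, with probability at least $1-\alpha$, the false positives do not outnumber the false negatives below $\gamma$. The SGoF method of Carvajal-Rodríguez et al. (2009) is a conservative example.

The main results of de Uña-Álvarez (2023), Propositions 2 and 3 there, concern two sharper rules. These plug in the estimators of Storey (2002) and Dalmasso et al. (2005) for the proportion $\pi_0$ of true nulls, and they control the NSE as $m\to\infty$ when the p-values are independent and identically distributed. No finite-sample guarantee is given for them, and the question of how large a valid $N$ can be is left open.

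Finite-sample bounds for $S$ can be drawn from the literature on false discovery proportions. Ge and Li (2012) give prediction bounds for a fixed rejection region. Closed testing (Genovese and Wasserman, 2006; Goeman and Solari, 2011) and confidence envelopes (Meinshausen and Rice, 2006; Katsevich and Ramdas, 2020; Meah et al., 2024) can search over many regions, but they pay for the search with a larger critical value. Gao and Roquain (2026) select the region on which $\pi_0$ is estimated while keeping finite-sample control of the false discovery rate. Closest to our optimality theory are two papers on point estimation of $\pi_0$. Nguyen and Matias (2014) computed the efficiency bound when the alternative density vanishes on an interval, and Neuvial (2013) obtained rates when the density has a smooth minimum at one.

In this paper we show that the search can be made free of charge, asymptotically, while NSE control holds for every $m$. We derive lower bounds on the shortfall $S-N$ of every valid rule and attain them with a single rule. We then prove that ordinary closed testing and the usual envelopes cannot do the same. The gain comes from the independence between null and non-null p-values. This is part of the model of de Uña-Álvarez (2023), and those methods do not exploit it.

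Several tools are borrowed. Our penalized comparison of candidate regions is in the spirit of Lepski (1990), and our pilot estimator is modelled on Pickands (1975). Matching a kernel to a least favourable perturbation is standard for one-sided confidence bounds; see Armstrong and Kolesár (2018). The lower bounds use Le Cam's theory and the $\chi^2$ mixture method (Ingster and Suslina, 2003). The comparison with closed testing parallels the separation between oblivious and adaptive contamination in Canonne et al. (2023).

Section 2 defines the rule and states the results. Section 3 applies them to Gaussian tests, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methods and results

### 2.1 NSE control and shortfall

Fix $0<\gamma<1$ and $0<\alpha<1/2$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The label $H_{0i}$ equals 0 if the $i$th null is true and 1 otherwise. Let $m_0$ be the number of true nulls, and put
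$$R=\sum_{i=1}^m I(p_i\le\gamma),\qquad S=\sum_{i=1}^m I(p_i\le\gamma,\ H_{0i}=1).$$
A *rule* is a function $N$ of the p-values with values in $\{0,\dots,R\}$. Its *shortfall* is $S-N$. For finite-sample control we assume only the following.

**(I)** Given the labels and the non-null p-values, the null p-values are independent and uniform on $[0,1]$.

The non-null p-values may have any joint distribution.

Optimality is studied in the *two-group model*, which is a special case of (I). There the pairs $(H_{0i},p_i)$ are independent and identically distributed, $P(H_{0i}=0)=\pi_0>0$, and the non-null p-values have distribution $F^{(1)}$. We write $F$ for the law of $p_i$ and $\nu=(1-\pi_0)F^{(1)}$. Let $h$ be the density of the absolutely continuous part of $\nu$, and put
$$f=\pi_0+h,\qquad \pi_*=\operatorname{ess\,inf}f .$$
In a *sequence of models*, $\nu$ may depend on $m$, and the null proportion $\pi_{0m}$ converges to some $\pi_0>0$.

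**Definition 1.** *A sequence of rules is honest if $\limsup_m\sup P(N>S)\le\alpha$, where the supremum is over all two-group models.*

Let $|B|$ denote Lebesgue measure. For $B\subseteq[0,1]$ with $|B|>0$, define
$$a_B=|[0,\gamma]\setminus B|,\qquad w_B=1_{[0,\gamma]\setminus B}-\frac{a_B}{|B|}1_B,\qquad v(B)=\int w_B^2=a_B+\frac{a_B^2}{|B|}.$$
Then $\int w_B=0$ and $w_B\le1_{[0,\gamma]}$. Also, $v(B)$ and $\|w_B\|_\infty$ are at most $1/|B|$, and neither increases when $B$ grows. The Storey rule of de Uña-Álvarez (2023), with $\lambda\ge\gamma$, is based on $\sum_i w_B(p_i)$ for the fixed set $B=(\lambda,1]$. We shall let the data choose the weight.

### 2.2 NSE controlling procedure

Let $J=J_m$ be a non-decreasing sequence of powers of two with $J_m\to\infty$ and $J_m=O(\sqrt{\log m})$. One choice is the largest power of two not exceeding $1+\sqrt{\log m}$.

Divide each of $[0,\gamma]$ and $(\gamma,1]$ into $J$ intervals of equal length, called *cells*. Let $I^*$ be the right half of the last cell. Put
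$$\delta=\frac{\min(\gamma,1-\gamma)}{2J},\quad \eta=\frac{\alpha}{4J},\quad u=\log\frac{4J+2}{\eta},\quad r=\Big(\frac{2mu}{\delta}\Big)^{1/2}+\frac u\delta,\quad \tau=\frac{2r}{\delta}.$$
For an interval $I$, let $d(I)$ be the number of p-values in $I$ divided by $|I|$. Let $d$ be the minimum of $d(I)$ over the cells, and set $\hat m_0=d+r$. The margin attached to a weight $w$ is
$$\Gamma(w)=z_{\alpha-2\eta}\Big(\hat m_0\int w^2\Big)^{1/2}+\frac{\|w\|_\infty}{\eta}.$$

The first statistic looks for a region that is free of effects. Let $\hat Z$ be the union of the cells with $d(I)\le d+\tau+2r$, and define
$$M_1=\max_{B\subseteq\hat Z}\Big\{\sum_{i=1}^m w_B(p_i)-\Gamma(w_B)-2r\frac{|\hat Z\setminus B|}{|B|}\Big\},\tag{1}$$
where $B$ ranges over the nonempty unions of cells. Given the number of cells of $B$ on each side of $\gamma$, the least populated cells are the best choice. Hence at most $(J+1)^2$ sets need to be examined.

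The second statistic is meant for densities that keep decreasing up to one. For $k,c,\pi_*>0$ put
$$\kappa_1(k)=\frac{k}{k+1},\qquad \kappa_2(k)=\frac{2k^2}{(k+1)(2k+1)},\qquad b_m(k,c,\pi_*)=\Big\{\frac{z_\alpha^2\pi_*}{mc^2\kappa_2(k)}\Big\}^{1/(2k+1)}.$$
Use the first $m'=\lfloor m^{1/2}\rfloor$ hypotheses, in an order fixed in advance, as a pilot sample. Let $\hat G(y)$ be the fraction of pilot p-values above $1-y$, and let $D(y)=\hat G(2y)-2\hat G(y)$. With $y_m=e^{-\sqrt{\log m}}/4$, set
$$\hat k=\log_2\frac{D(2y_m)}{D(y_m)}-1,\qquad \hat c=\frac{(\hat k+1)D(y_m)}{(2^{\hat k+1}-2)\,y_m^{\hat k+1}},\qquad \hat b=b_m\Big(\hat k,\hat c,\frac{\hat G(y_m)}{y_m}\Big).$$
These define the weight
$$\hat w=1_{[0,\gamma]}-\gamma K,\qquad K(x)=\frac{[1-\{(1-x)/\hat b\}^{\hat k}]_+}{\hat b\,\kappa_1(\hat k)}.$$
If $D(2y_m)>2D(y_m)>0$, $\hat G(y_m)>0$, $\hat b\le1$ and
$$d(I^*)<d-\tau-2r,\tag{2}$$
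put $M_2=\sum_{i>m'}\hat w(p_i)-\Gamma(\hat w)$. Otherwise put $M_2=0$. The proposed rule is
$$N^*=\lfloor\max(0,M_1,M_2)\rfloor .$$

**Proposition 1.** *Under (I), $N^*\le R$ and $P(N^*>S)\le\alpha$ for every $m$ and every configuration of true and false nulls.*

The level in $\Gamma$ is $\alpha-2\eta$, which tends to $\alpha$. It is not divided among the sets in (1), nor between $M_1$ and $M_2$. The reason is that the non-null p-values determine one reference set, which is unknown but independent of the null p-values. A candidate that reaches outside this set acquires more conservative bias than the noise can cancel. A candidate inside it is compared with it through the last term of (1). Condition (2) ensures that only one of $M_1$ and $M_2$ is at risk.

### 2.3 Efficiency when the alternative vanishes on a set

For a Borel set $Z$ put
$$\sigma^2(Z)=\pi_0\,a_Z\Big(1+\frac{a_Z}{|Z|}\Big),$$
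with $\sigma(Z)=\infty$ if $|Z|=0$.

**Proposition 2.** *Consider a sequence of models and a Borel set $Z$ with $a_Z>0$, such that $m^{1/2}h(x)\to\infty$ for almost every $x\notin Z$. Every honest rule satisfies*
$$\limsup_{m\to\infty}P(S-N\le xm^{1/2})\le\Phi\Big(\frac{x}{\sigma(Z)}-z_\alpha\Big)\qquad\text{for all }x>0.\tag{3}$$

We call a rule *efficient* if $|Z|>0$ and the probability in (3) converges to the right-hand side for every $x>0$. The positive part of its shortfall, divided by $m^{1/2}$, is then asymptotically stochastically smallest among all honest rules. This includes rules designed for the particular alternative at hand. If $|Z|=0$, the bound equals $\alpha$ for all $x$, so a shortfall of order $m^{1/2}$ is impossible.

**Proposition 3.** *Consider any fixed two-group model. Let $Z$ be the complement in $[0,1]$ of the support of $\nu$, and assume $|Z|>0$.*

*(a) There is a set $\mathcal E$ of integers with $\sum_{m\in\mathcal E,\,m\le M}1/m=O(J_M)$, hence of logarithmic density zero, such that*
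$$\liminf_{m\to\infty,\ m\notin\mathcal E}P(S-N^*\le xm^{1/2})\ge\Phi\Big(\frac{x}{\sigma(Z)}-z_\alpha\Big)\qquad\text{for all }x>0.\tag{4}$$
*The right-hand side is read as 1 if $\sigma(Z)=0$.*

*(b) If $a_Z>0$ and $h>0$ almost everywhere on the support, then $N^*$ is efficient along $m\notin\mathcal E$.*

*(c) The set $\mathcal E$ is finite if the support is a finite union of nondegenerate intervals on which $h(x)\ge c\operatorname{dist}(x,Z)^k$, for some $c,k>0$.*

Part (b) covers every non-increasing alternative density that vanishes near one, however flatly it reaches zero.

For comparison, consider the Storey rule with $\lambda\ge\gamma$. Its shortfall is of order $m$ unless $\nu((\lambda,1])=0$. In that case the rule has the limit law in (3) with $(\lambda,1]$ in place of $Z$. It is therefore efficient only if $Z=(\lambda,1]$ up to a null set. The Dalmasso rule has a shortfall of order $m$ whenever $F^{(1)}$ has a density, $\pi_0<1$ and $F^{(1)}(\gamma)>0$.

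### 2.4 Efficiency when the density has a power-type minimum

The p-values cannot distinguish $\pi_0$ from $\pi_*$ (Genovese and Wasserman, 2004). A shortfall of $m\gamma(\pi_*-\pi_0)$ is therefore unavoidable. The next term can be found exactly under the following condition.

**(S)** $F$ has density $f$. For some $c,k,\rho>0$, $f(1-y)=\pi_*+cy^k+O(y^{k+\rho})$ as $y\downarrow0$. Moreover, $\inf_{[0,1-y]}f>\pi_*$ for every $y\in(0,1)$.

Under (S), put
$$q_m=m\gamma c\,b_m(k,c,\pi_*)^k=\gamma\,c^{1/(2k+1)}\Big\{\frac{z_\alpha^2\pi_*}{\kappa_2(k)}\Big\}^{k/(2k+1)}m^{(k+1)/(2k+1)}.$$

**Proposition 4.** *Consider a fixed two-group model.*

*(a) Without further assumptions, $S-N^*\le m\gamma(\pi_*-\pi_0)+o_P(m)$.*

*(b) Under (S), every honest rule satisfies, for all $x>0$,*
$$\limsup_{m\to\infty}P\{S-N\le m\gamma(\pi_*-\pi_0)+xq_m\}\le\Phi\{z_\alpha(x^{1+1/(2k)}-1)\}.$$

*(c) Under (S), for all $x>0$,*
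$$\liminf_{m\to\infty}P\{S-N^*\le m\gamma(\pi_*-\pi_0)+xq_m\}\ge\Phi\Big\{z_\alpha\Big(1+\frac1{2k}\Big)(x-1)\Big\}.$$

The bounds in (b) and (c) both cross $1/2$ at $x=1$. Thus the median shortfall of $N^*$ is
$$m\gamma(\pi_*-\pi_0)+\{1+o(1)\}q_m,$$
and no honest rule has a smaller one to this order. The rule does not know $k$, $c$ or $\pi_*$, and it loses neither a logarithmic nor a constant factor.

### 2.5 Comparison with closed testing and confidence envelopes

**Definition 2.** *A sequence of rules is robust if $\limsup_m\sup P(N>S)\le\alpha$, where the supremum is over all joint laws under which, given the labels, the null p-values are independent and uniform.*

Here the non-null p-values may depend on the null ones. Any rule whose error forces an event of probability at most $\alpha$ concerning the null p-values alone is robust. This includes every closed testing procedure whose local test of an intersection uses only the p-values in that intersection. It also includes the top-$k$ envelopes of Katsevich and Ramdas (2020) and Meah et al. (2024), with their adaptive and interpolated versions.

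**Proposition 5.** *Fix $\pi_0\in(0,1)$. For each $t\in(0,\gamma)$, let $P_t$ be a sequence of models with null proportion $\pi_0$ in which $m^{1/2}h\to\infty$ uniformly on $(0,t/2]$. Put $\sigma_t^2=\pi_0t/(1-t)$. For all $A,\varepsilon>0$ there is a finite set $\mathcal T\subset(0,\gamma)$ such that every robust rule satisfies*
$$\limsup_{m\to\infty}\ \min_{t\in\mathcal T}P_t(S-N\le A\sigma_tm^{1/2})\le\alpha+\varepsilon.$$

Take $F^{(1)}$ uniform on $[0,t]$, or take the Gaussian models of Proposition 6 below. Then $\sigma_t=\sigma((t,1])$, and for $N^*$ the same probability tends to $\Phi(A-z_\alpha)$ for every $t$. So no robust rule stays within a bounded factor of $N^*$, even over these monotone alternatives. This is compatible with the admissibility theory of Goeman et al. (2021), in which local tests may use all the data.

## 3 Illustration: two-sided Gaussian tests

The simulations of de Uña-Álvarez (2023) use $p_i=2\Phi(-|X_i|)$, where $X_i\sim N(\theta,1)$ and $\theta=0$ under the null. In this model
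$$h(x)=(1-\pi_0)e^{-\theta^2/2}\cosh(\theta z_{x/2}).\tag{5}$$
Up to $O_P(m^{1/2})$, and before truncation at zero, the shortfalls of the Storey and Dalmasso rules are respectively
$$m\gamma\,\frac{\nu((\lambda,1])}{1-\lambda}\qquad\text{and}\qquad m\gamma\int\{-\log(1-x)\}\,\nu(dx).\tag{6}$$

### 3.1 Fixed effect size

For fixed $\theta\ne0$ and $\pi_0<1$, we have $z_{(1-y)/2}=y\sqrt{\pi/2}+O(y^3)$. Hence (S) holds with
$$k=2,\qquad \pi_*=\pi_0+(1-\pi_0)e^{-\theta^2/2},\qquad c=\frac{\pi}{4}(1-\pi_0)\theta^2e^{-\theta^2/2}.$$
By Proposition 4, the smallest attainable median shortfall is
$$m\gamma(1-\pi_0)e^{-\theta^2/2}+\{1+o(1)\}\,\gamma c^{1/5}\Big(\frac{15}{8}z_\alpha^2\pi_*\Big)^{2/5}m^{3/5},$$
and $N^*$ attains it. Since $h$ is strictly decreasing, both terms in (6) are larger by a positive multiple of $m$.

For example, take $\gamma=0.05$, $\pi_0=0.8$ and $\theta=\sqrt5$. The leading term is then $0.82$ effects per thousand tests. The values tabulated by de Uña-Álvarez (2023) are $1.14$ for the Storey rule with $\lambda=1/2$ and $1.62$ for the Dalmasso rule.

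### 3.2 Growing effect size

A shortfall of order $m^{1/2}$ becomes possible when $\theta$ grows with $m$, although $h$ is positive everywhere. The effects may also be sparse.

**Proposition 6.** *Consider a sequence of models of the form (5), with $1-\pi_{0m}\ge m^{-\beta}$ for some $\beta<1/2$. Suppose that*
$$\theta=\big[2\log\{(1-\pi_{0m})m^{1/2}\}\big]^{1/2}+\zeta_m,\qquad\zeta_m\to\zeta\in\mathbb R.$$
*If $\zeta>0$, then $N^*$ is efficient along all $m$, with $Z=(t,1]$ and $t=2\Phi(-\zeta)$. If $\zeta\le0$, every honest rule satisfies $\limsup_mP(S-N\le xm^{1/2})\le\alpha$ for all $x>0$.*

Table 1 lists the resulting constants. The benchmark is the rule of de Uña-Álvarez (2023) that knows $\pi_0$, with variance $\gamma\pi_0(1-\gamma\pi_0)$. For strong effects $N^*$ improves even on this benchmark, because it recognizes that most p-values in $(t,\gamma]$ are null.

**Table 1.** Limit of the median shortfall divided by $z_\alpha m^{1/2}$ in the models of Proposition 6, for $\gamma=0.05$ and $\pi_0=0.8$. The entries are computed from the limit formulas.

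| Rule | $t=0.001$ | $t=0.01$ | $t=0.05$ | $t=0.25$ | $t=0.75$ |
|---|---|---|---|---|---|
| $N^*$ (efficiency bound) | 0.028 | 0.090 | 0.205 | 0.207 | 0.219 |
| Storey, $\lambda=1/2$ | 0.210 | 0.210 | 0.210 | 0.210 | $\infty$ |
| Dalmasso | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Benchmark, $\pi_0$ known | 0.196 | 0.196 | 0.196 | 0.196 | 0.196 |

## 4 Discussion

Finite-sample NSE control is compatible with asymptotic optimality, and in the two regimes studied here the region used to calibrate the nulls can be learned at no first-order cost. Proposition 5 shows that this depends on the independence between null and non-null p-values.

The optimality statements are asymptotic. The constants $r$, $\tau$ and $\eta$ were chosen to keep the proofs short and are conservative, so we claim no gain at moderate $m$. As a safeguard, one may run $N^*$ at level $\alpha-\eta$ and take its maximum with any rule that is valid at level $\eta$. This preserves finite-sample control and all the efficiency statements.

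Proposition 4 gives optimality at the median, not at all quantiles. Minima that are not of power type, such as those of one-sided Gaussian tests, are covered only to first order. We do not claim that the exceptional set in Proposition 3 can be removed for arbitrary alternatives; compare the conjecture of Nguyen and Matias (2014). Discrete or mutually dependent null p-values are not covered.

## Appendix

Write $n_0(B)$ and $n_1(B)$ for the numbers of null and non-null p-values in $B$, and put $\xi(w)=\sum_{i:H_{0i}=0}w(p_i)$.

We use the following theorem of Goldstein (2010). For independent centred variables $X_i$ with total variance $s^2>0$, the $L^1$ distance between $\Phi$ and the distribution function of $s^{-1}\sum X_i$ is at most $s^{-3}\sum E|X_i|^3$. By the quantile coupling, if $|X_i|\le b$ for all $i$, there is a variable $W\sim N(0,s^2)$ with
$$E\Big|\sum X_i-W\Big|\le b.\tag{7}$$

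**Lemma 1.** *Let $w$ be bounded with $\int w=0$, and let $U_1,\dots,U_n$ be independent uniform variables. Then*
$$P\Big\{\sum_{i=1}^n w(U_i)>z_{\alpha-2\eta}\Big(n\int w^2\Big)^{1/2}+\frac{\|w\|_\infty}{\eta}\Big\}\le\alpha-\eta .$$

*Proof.* The case $n\int w^2=0$ is trivial. Otherwise use (7). The variable $W$ exceeds the first term on the right with probability $\alpha-2\eta$. By Markov's inequality, $\sum w(U_i)-W$ exceeds the second term with probability at most $\eta$. ∎

**Lemma 2.** *Let $P_m$ and $Q_m$ be probability measures with $dP_m/dQ_m=1+\phi_m$, where $\|\phi_m\|_\infty\to0$ and $m\int\phi_m^2\,dQ_m\to\Delta^2\in(0,\infty)$. If $\limsup Q_m^{\otimes m}(\mathcal A_m)\le\alpha$, then $\limsup P_m^{\otimes m}(\mathcal A_m)\le\Phi(\Delta-z_\alpha)$. The assumption on the two measures is symmetric in $P_m$ and $Q_m$.*

*Proof.* By Taylor expansion and Lindeberg's theorem, the log likelihood ratio converges in law to $N(-\Delta^2/2,\Delta^2)$ under $Q_m^{\otimes m}$. By Le Cam's third lemma, it converges to $N(\Delta^2/2,\Delta^2)$ under $P_m^{\otimes m}$ (van der Vaart, 1998, Chapter 6). The Neyman–Pearson lemma gives the bound. Symmetry follows from $dQ_m/dP_m=1-\phi_m/(1+\phi_m)$. ∎

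**Proof of Proposition 1.** All weights are at most $1_{[0,\gamma]}$, and all subtracted terms are nonnegative. Hence $N^*\le R$.

Condition on the labels and the non-null p-values. This fixes $m_0$, $S$ and the set
$$Z_0=\text{the union of the cells }I\text{ with }n_1(I)\le\tau|I|.$$
Let $\Omega$ be the event that $|n_0(I)/|I|-m_0|\le r$ for every cell $I$ and for $I=I^*$. By Bernstein's inequality, a binomial variable with mean $\mu$ deviates from it by more than $(2\mu u)^{1/2}+u$ with probability at most $2e^{-u}$. All $2J+1$ intervals have length at least $\delta$, so $P(\Omega^c)\le(4J+2)e^{-u}=\eta$.

On $\Omega$ we have $d\ge m_0-r$, and therefore $\hat m_0\ge m_0$. A cell in $Z_0$ satisfies $d(I)\le m_0+r+\tau\le d+\tau+2r$, so $Z_0\subseteq\hat Z$. If $w$ is constant on cells and $\int w=0$, then on $\Omega$
$$|\xi(w)|=\Big|\sum_I w|_I\,\{n_0(I)-m_0|I|\}\Big|\le r\int|w|.\tag{8}$$
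Finally, for every union of cells $B$,
$$\sum_{i=1}^m w_B(p_i)=S+\xi(w_B)-n_1(B\cap[0,\gamma])-\frac{a_B}{|B|}n_1(B).\tag{9}$$

Let $M(B)$ be the expression in braces in (1). We bound it on $\Omega$ in two cases.

*Sets $B\not\subseteq Z_0$.* Such a set contains a cell with $n_1(I)>\tau\delta=2r$. The last term subtracted in (9) is therefore at least $2ra_B$. By (8), $\xi(w_B)\le r\int|w_B|=2ra_B$. Hence $M(B)\le S$.

*Sets $B\subseteq Z_0$.* The function $w_B-w_{Z_0}$ has integral zero. It vanishes outside $Z_0$ and is nonpositive on $B$. On $Z_0\setminus B$ it is at most $1+a_{Z_0}/|Z_0|\le1/|Z_0|$. Its $L^1$ norm is twice the integral of its positive part, so
$$\int|w_B-w_{Z_0}|\le2\frac{|Z_0\setminus B|}{|Z_0|}\le2\frac{|\hat Z\setminus B|}{|B|}.$$
Combining this with (8), (9) and the monotonicity of $v(B)$ and $\|w_B\|_\infty$ gives
$$M(B)\le S+\xi(w_{Z_0})-z_{\alpha-2\eta}\{m_0v(Z_0)\}^{1/2}-\frac{\|w_{Z_0}\|_\infty}{\eta}.\tag{10}$$
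The right-hand side does not depend on $B$.

Suppose first that $Z_0\ne\emptyset$. On $\Omega$ we have $d\le m_0+r+\tau$ and $d(I^*)\ge m_0-r$. So (2) fails and $M_2=0$. Thus $\Omega\cap\{N^*>S\}$ implies that the right-hand side of (10) exceeds $S$. By Lemma 1, this has probability at most $\alpha-\eta$.

Suppose next that $Z_0=\emptyset$. Then $M_1\le S$ on $\Omega$, so an error on $\Omega$ requires $M_2>S$. Condition also on the pilot p-values, which fixes $\hat w$. Here $K$ is a probability density on $[0,1]$, so $\int\hat w=0$ and $\hat w\le1_{[0,\gamma]}$. The non-null p-values contribute at most $S$ to $M_2$. There are $n\le m_0$ null p-values outside the pilot, and $n\le\hat m_0$ on $\Omega$. Hence $\Omega\cap\{M_2>S\}$ implies the event of Lemma 1 for these $n$ p-values. Its probability is again at most $\alpha-\eta$.

In both cases, adding $P(\Omega^c)\le\eta$ completes the proof. ∎

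**Proof of Proposition 2.** By Egorov's theorem, there are sets $B\supseteq Z$ with $|B|>0$ and $|B\setminus Z|$ arbitrarily small, such that $m^{1/2}h\to\infty$ uniformly outside $B$. As $|B\setminus Z|\to0$ we have $\sigma(B)\to\sigma(Z)$, also when $|Z|=0$. It therefore suffices to prove (3) with such a set $B$, having $a_B>0$, in place of $Z$.

Write $w=w_B$ and $v=v(B)$, and put $g=w+a_B/|B|$. This function is bounded and nonnegative, and it vanishes on $B$. Moreover,
$$\int_0^1g=\frac{a_B}{|B|},\qquad\int_0^\gamma g=v .$$
Fix $y>x$ and put $s_m=y/(vm^{1/2})$. For large $m$, $s_mg\le h$.

Independently for each non-null hypothesis, change its label to null with a probability that depends on its p-value, namely the Radon–Nikodym derivative of $s_mg(x)\,dx$ with respect to $\nu$. The p-values, and hence $N$, are unchanged. The new number of significant effects is $S'=S-T$. Here $T$ is binomial with parameters $m$ and $s_mv$, so $T/m^{1/2}\to y$ in probability.

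Let $P_m$ be the law of one relabelled pair. Its null part has density $\pi_{0m}+s_mg$, and its non-null part is $\nu-s_mg\,dx$. Let $Q_m$ be the two-group model with the same non-null part and with null proportion $\pi'=\pi_{0m}+s_m\int g$. Then
$$\frac{dP_m}{dQ_m}=1+\phi_m,\qquad\phi_m=\frac{s_mw(p)}{\pi'}\,I(\text{the label is null}),$$
and
$$m\int\phi_m^2\,dQ_m=\frac{ms_m^2v}{\pi'}\to\frac{y^2}{\sigma^2(B)}.$$
By honesty, the event $\{N>S'\}$ has probability at most $\alpha+o(1)$ under $Q_m^{\otimes m}$. Lemma 2 now gives
$$P(S-N\le xm^{1/2})\le P(N>S')+P(T\le xm^{1/2})\le\Phi\Big(\frac{y}{\sigma(B)}-z_\alpha\Big)+o(1).$$
Let $y\downarrow x$. ∎

For the next lemma, call a cell *light* if $m^{1/2}\nu(I)\le J^{-2}$, *heavy* if $m^{1/2}\nu(I)\ge J^2$, and *intermediate* otherwise. Let $B_m$ be the union of the light cells, and let $G_m$ be the number of intermediate cells.

**Lemma 3.** *Consider a sequence of models and a set $Z$ with $|Z|>0$. The inequality in (4) holds along any sequence of values of $m$ on which $G_m\le J^{1/3}$ and $|Z\setminus B_m|\to0$.*

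*Proof.* We have
$$r=O\{(mJ\log J)^{1/2}\},\qquad\tau=O\{J^{3/2}(m\log J)^{1/2}\},\qquad P(\Omega)\to1.$$
Since $En_1(B_m)\le2m^{1/2}/J$, the bound $n_1(B_m)\le(m/J)^{1/2}\le\tau\delta$ holds with probability tending to one. By Chebyshev's inequality and a union bound, with probability tending to one every heavy cell has $n_1(I)\ge J^2m^{1/2}/2$. We work on the intersection of these two events with $\Omega$.

There $B_m\subseteq Z_0\subseteq\hat Z$ and $m_0-r\le d\le m_0+r+\tau$. In particular, $\hat m_0/m\to\pi_0$ in probability. A heavy cell has length at most $1/J$, so for large $m$
$$d(I)\ge m_0-r+J^3m^{1/2}/2>m_0+3r+2\tau\ge d+\tau+2r .$$
Hence $\hat Z\setminus B_m$ consists of intermediate cells and has measure at most $J^{-2/3}$. Since $\liminf|B_m|\ge|Z|>0$, the last term of (1) at $B=B_m$ is
$$O(rJ^{-2/3})=o(m^{1/2}).$$

Put $\sigma_m^2=\pi_0v(B_m)$, so that $\limsup\sigma_m\le\sigma(Z)$. From $N^*\ge M(B_m)-1$ and (9),
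$$m^{-1/2}(S-N^*)\le z_\alpha\sigma_m-m^{-1/2}\xi(w_{B_m})+o_P(1).$$
The variable $\xi(w_{B_m})$ is a sum of $m$ independent centred terms bounded by $1/|B_m|$, with total variance $m\pi_{0m}v(B_m)$. By (7), the right-hand side equals $\sigma_m(z_\alpha+Y)+o_P(1)$ for a standard normal $Y$. For $0<\varepsilon<x$, the probability in (4) is therefore at least $\Phi\{(x-\varepsilon)/\sigma_m-z_\alpha\}-o(1)$. Let $m\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Proof of Proposition 3.** The set $Z$ is open in $[0,1]$ and the cell lengths tend to zero. Each point of $Z$ thus eventually lies in a cell with $\nu(I)=0$, and so $|Z\setminus B_m|\to0$. Put $\mathcal E=\{m:G_m>J_m^{1/3}\}$. Then (4) follows from Lemma 3.

To bound $\mathcal E$, fix a value of $J$, which fixes the $2J$ cells. A given cell is intermediate only if
$$J^{-4}<m\,\nu(I)^2<J^4.$$
The sum of $1/m$ over these $m$ is at most $1+8\log J$. Hence $\sum_{m:J_m=J}G_m/m\le2J(1+8\log J)$, and
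$$\sum_{m\in\mathcal E:\,J_m=J}\frac1m\le2J^{2/3}(1+8\log J).$$
Summing over the powers of two $J\le J_M$ proves (a).

Part (b) follows from (a) and Proposition 2, since $N^*$ is honest by Proposition 1.

For (c), only a bounded number of cells have an endpoint of one of the supporting intervals in their closure. Any other cell either lies in $Z$, and is light, or lies in the support. In the second case its middle half is at distance at least $\delta/4$ from $Z$, so $\nu(I)\ge c'J^{-k-1}$ for a constant $c'>0$. The cell is then heavy for large $m$, because $J=O(\sqrt{\log m})$. Thus $G_m$ is bounded and $\mathcal E$ is finite. ∎

**Proof of Proposition 4.** *(a)* The empirical distribution function is uniformly within $O_P(m^{-1/2})$ of $F$. Therefore, uniformly over the cells and $I^*$,
$$\frac{d(I)}m=\frac{F(I)}{|I|}+O_P(Jm^{-1/2}).\tag{11}$$
We have $F(I)\ge\pi_*|I|$ for every $I$. By Lebesgue's differentiation theorem, the minimum of $F(I)/|I|$ over the cells tends to $\pi_*$. Hence $d/m$ and $\hat m_0/m$ tend to $\pi_*$ in probability.

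A cell $I$ that attains $d$ lies in $\hat Z$ and satisfies $\sum_iw_I(p_i)=R-\gamma d$. The other terms of $M(I)$ are $o(m)$. Since $(R-S)/m\to\gamma\pi_0$, part (a) follows.

In the rest of the proof, $b=b_m(k,c,\pi_*)$ and $\kappa_j=\kappa_j(k)=\int_0^1(1-s^k)^j\,ds$. Note that $m^{1/2}=o(q_m)$, and that
$$mc^2b^{2k+1}\kappa_2=z_\alpha^2\pi_*.\tag{12}$$

*(b)* Fix $x<y'<y$. Put $\epsilon=ycb^k$ and $g=(\pi_*+\epsilon-f)_+$. By (S), $g$ is supported within distance $\{1+o(1)\}y^{1/k}b$ of one. Moreover, by (S) and (12),
$$\int g=O(\epsilon b),\qquad m\int\frac{g^2}{f}\sim\frac{m\epsilon^2y^{1/k}b\,\kappa_2}{\pi_*}=z_\alpha^2y^{2+1/k}.$$

The density $f'=(f+g)/(1+\int g)$ is bounded below by
$$\pi'=\frac{\pi_*+\epsilon}{1+\int g}=\pi_*+\epsilon\{1+o(1)\}.$$
It is therefore the p-value density of a two-group model $Q$ with null proportion $\pi'$. Under $Q$,
$$S=m\{F(\gamma)-\gamma\pi_*\}-yq_m\{1+o_P(1)\}.$$
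By honesty, the event $\mathcal A=\{N>m(F(\gamma)-\gamma\pi_*)-y'q_m\}$ has probability at most $\alpha+o(1)$ under $Q$.

This event depends only on the p-values. The function $f'/f-1=(g/f-\int g)/(1+\int g)$ tends to zero uniformly. Its second moment under $f$, multiplied by $m$, tends to $z_\alpha^2y^{2+1/k}$, because $m(\int g)^2\to0$. Lemma 2 gives
$$\limsup P(\mathcal A)\le\Phi\{z_\alpha(y^{1+1/(2k)}-1)\}.$$
Under $P$ we have $S=m\{F(\gamma)-\gamma\pi_0\}+o_P(q_m)$. So the event in (b) is contained in $\mathcal A$, up to a set of vanishing probability. Let $y\downarrow x$.

*(c)* We first check (2). Let $\ell=(1-\gamma)/J$. By (S), every cell has
$$\frac{F(I)}{|I|}\ge\pi_*+\{1+o(1)\}\frac{c\ell^k}{k+1},$$
whereas $F(I^*)/|I^*|=\pi_*+\{1+o(1)\}2^{-k}c\ell^k/(k+1)$. By (11), $d-d(I^*)$ is at least a constant times $mJ^{-k}$ with probability tending to one. This exceeds $\tau+2r$ for large $m$.

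We turn to the pilot. Uniformly in small $y$,
$$\hat G(y)=\pi_*y+\frac{cy^{k+1}}{k+1}+O(y^{k+1+\rho})+O_P(m^{-1/4}).$$
Since $m^{-1/4}$ is negligible compared with every power of $y_m$, for $y\in\{y_m,2y_m\}$ we get
$$D(y)=\frac{c(2^{k+1}-2)}{k+1}\,y^{k+1}\{1+O_P(y_m^\rho)\}.$$
Hence $\hat k-k=O_P(y_m^\rho)=o_P(1/\log m)$. It follows that $\hat c\to c$, $\hat G(y_m)/y_m\to\pi_*$ and $\hat b/b\to1$ in probability. In particular, $M_2=\sum_{i>m'}\hat w(p_i)-\Gamma(\hat w)$ with probability tending to one.

Given the pilot, the sum $\sum_{i>m'}K(p_i)$ has mean
$$m\pi_*+mcb^k\Big(1-\frac{\kappa_2}{\kappa_1}\Big)+o_P(q_m).$$
Its conditional variance is $s_m^2\{1+o_P(1)\}$, where $s_m^2=m\pi_*\kappa_2/(b\kappa_1^2)$. Its terms are $O_P(1/b)=o_P(s_m)$, so it is asymptotically normal by Lindeberg's theorem. By (12),
$$\gamma z_\alpha s_m=q_m\,\kappa_2/\kappa_1.$$

Also $\int\hat w^2=\gamma^2\kappa_2/(b\kappa_1^2)\{1+o_P(1)\}$ and $\|\hat w\|_\infty/\eta=O_P(J/b)=o_P(q_m)$. With $\hat m_0/m\to\pi_*$, this gives $\Gamma(\hat w)=q_m\kappa_2/\kappa_1+o_P(q_m)$. Finally,
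$$S-\sum_{i>m'}I(p_i\le\gamma)=-m\gamma\pi_0+O_P(m^{1/2}).$$
Adding these terms,
$$\frac{S-M_2-m\gamma(\pi_*-\pi_0)}{q_m}\ \longrightarrow\ N\Big(1,\frac{\kappa_2^2}{\kappa_1^2z_\alpha^2}\Big)\quad\text{in law}.$$
Since $\kappa_1/\kappa_2=1+1/(2k)$ and $N^*\ge M_2-1$, part (c) follows. ∎

**Proof of Proposition 5.** Choose $c>0$ with $c^2/2>A^2\pi_0/(1-\gamma)$, and put $C=c^2\{1/\pi_0+1/(1-\pi_0)\}$. Choose an integer $L$ and a number $\omega\in(0,\gamma)$ such that
$$L^{-1}e^{C}+e^{C\sqrt\omega}-1\le\varepsilon^2 .$$
Let $t_l=\omega^l$, $s_l=t_l/2$ and $\mathcal T=\{t_1,\dots,t_L\}$.

In the model $P_{t_l}$, relabel non-nulls as nulls as in the proof of Proposition 2, now moving the sub-density $c(ms_l)^{-1/2}1_{(0,s_l]}$. This is possible for large $m$. The number $T_l$ of relabelled hypotheses satisfies $T_l/m^{1/2}\to c\sqrt{s_l}$ in probability, and $c\sqrt{s_l}>A\sigma_{t_l}$. Let $\bar P$ be the average over $l$ of the laws of the relabelled samples.

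Put $Y_i=p_i$ if the new label is null, and $Y_i=*$ otherwise. Let $Q_0$ be the law with density $\pi_0$ on $[0,1]$ and mass $1-\pi_0$ at $*$. In the $l$th relabelled model, $Y_i$ has a positive density $1+\phi_l$ with respect to $Q_0$ for large $m$, and
$$m\int\phi_j\phi_l\,dQ_0=c^2\Big\{\frac{\min(s_j,s_l)}{\pi_0\sqrt{s_js_l}}+\frac{\sqrt{s_js_l}}{1-\pi_0}\Big\}\le C\omega^{|j-l|/2}.$$
The $\chi^2$ divergence of the law of $Y=(Y_1,\dots,Y_m)$ under $\bar P$ from $Q_0^{\otimes m}$ is therefore
$$\frac1{L^2}\sum_{j,l}\Big(1+\int\phi_j\phi_l\,dQ_0\Big)^m-1\le L^{-1}e^C+e^{C\sqrt\omega}-1\le\varepsilon^2.$$

Define a joint law $Q$ as follows. Draw $Y$ from $Q_0^{\otimes m}$, and then draw the non-null p-values from their conditional law given $Y$ under $\bar P$. The total variation distance between $Q$ and $\bar P$ equals that between their $Y$-marginals, so it is at most $\varepsilon$.

Under $Q$, the null p-values are independent and uniform given the labels. A robust rule thus errs with probability at most $\alpha+o(1)$ under $Q$. Consequently,
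$$\frac1L\sum_{l=1}^LP_{t_l}(S-N\le A\sigma_{t_l}m^{1/2})\le\frac1L\sum_{l=1}^LP_{t_l}(N>S-T_l)+o(1)\le\alpha+\varepsilon+o(1).$$
The minimum over $l$ is at most this average. ∎

**Proof of Proposition 6.** For $y\ge0$ we have $|\log\cosh y-y|\le\log2$. Hence (5) gives
$$\log\{m^{1/2}h(x)\}=\theta(z_{x/2}-\zeta_m)+O(1),\tag{13}$$
uniformly in $x\in(0,1]$. Also, $\theta$ is at least a positive constant times $\sqrt{\log m}$, so $J=O(\theta)$.

If $\zeta\le0$, then $m^{1/2}h\to\infty$ on $(0,1)$. Proposition 2 then applies with $Z=\emptyset$.

If $\zeta>0$, then $m^{1/2}h\to\infty$ on $(0,t)$, uniformly on $(0,t/2]$, and Proposition 2 applies with $Z=(t,1]$. By (13), for large $m$ a cell is heavy if $\theta(z_{x/2}-\zeta_m)\ge4\log J$ throughout it. It is light if this quantity is at most $-4\log J$ throughout it.

The map $z\mapsto2\Phi(-z)$ is Lipschitz. The remaining points therefore form an interval of length $O(J^{-1}\log J)$ that shrinks to $t$, and this interval meets $O(\log J)$ cells. Thus $G_m\le J^{1/3}$ for large $m$ and $|Z\setminus B_m|\to0$. Lemma 3 completes the proof. ∎

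## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Carvajal-Rodríguez, A., de Uña-Álvarez, J. and Rolán-Álvarez, E. (2009). A new multitest correction (SGoF) that increases its statistical power when increasing the number of tests. *BMC Bioinformatics* 10, 209.

Dalmasso, C., Broët, P. and Moreau, T. (2005). A simple procedure for estimating the false discovery rate. *Bioinformatics* 21, 660–668.

de Uña-Álvarez, J. (2023). Controlling the number of significant effects in multiple testing. arXiv:2311.00885.

Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

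Ge, Y. and Li, X. (2012). Control of the false discovery proportion for independently tested null hypotheses. *Journal of Probability and Statistics* 2012, 320425.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Annals of Statistics* 32, 1035–1061.

Genovese, C. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. *Journal of the American Statistical Association* 101, 1408–1417.

Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Annals of Statistics* 49, 1218–1238.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statistical Science* 26, 584–597.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

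Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48, 3465–3487.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35, 454–466.

Meah, I., Blanchard, G. and Roquain, E. (2024). False discovery proportion envelopes with m-consistency. *Journal of Machine Learning Research* 25; arXiv:2306.07819.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Annals of Statistics* 34, 373–393.

Neuvial, P. (2013). Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *Journal of Machine Learning Research* 14, 1423–1459.

Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scandinavian Journal of Statistics* 41, 1167–1194.

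Pickands, J. (1975). Statistical inference using extreme order statistics. *Annals of Statistics* 3, 119–131.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B* 64, 479–498.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
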